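# Near-Optimal Complexity of Lower-Level Duality Penalties for Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the lower-level duality gap turns the tuning of norm regularizers into a smooth nonconvex problem over an intersection of cones. For two regularizers, an ADMM is known to reach an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations, provided that its multipliers are bounded and have square-summable increments. We give a first-order method that needs no hypothesis on its iterates and works for every pair of norms. It uses $O(\epsilon^{-1/2})$ evaluations of the losses and $O(\epsilon^{-1}\log^2(1/\epsilon))$ proximal steps on the individual norms. Its output is an $\epsilon$-KKT point, has projected-gradient residual at most $\epsilon$, and is at most $\epsilon$ worse than the starting point. For deterministic methods with these guarantees, we prove that the first count is optimal and that the second is optimal up to the logarithms. For any fixed number of regularizers, the number of loss evaluations has exponent strictly below two.

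## 1 Introduction

A regularized learner with training loss $l$ and norms $R_1,\dots,R_m$ on $\mathbb R^n$ returns the model

$$x_l(\lambda)=\arg\min_x\Big\{l(x)+\sum_{i=1}^m\lambda_iR_i(x)\Big\}.\tag{1}$$

Choosing the weights by a validation loss $L$ leads to the bilevel program

$$\min_{\lambda\ge0}\ L(x_l(\lambda)).\tag{2}$$

Chen et al. (2024) replace (1) by a constraint on its Fenchel duality gap. The manuscript of Anonymous (n.d.), cited below as LDPM, moves this gap into the objective and solves the case $m=2$ by ADMM. Its Theorem 3.11 gives an $\epsilon$-KKT point after $O(\epsilon^{-2})$ iterations. That theorem rests on its Assumption 3.10, which requires the generated multipliers to be bounded with square-summable increments.

The exponent two is optimal for general smooth nonconvex minimization (Carmon et al., 2020). In the penalized problem, however, all nonconvexity passes through the $m$ hyperparameters. We use this fact to lower the exponent, and we determine how far it can be lowered when $m=2$.

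### 1.1 Main Contributions

We count calls to the losses and calls to the norms separately.

- **Two regularizers.** We reach the goal of Theorem 3.11 of LDPM with $O(\epsilon^{-1/2})$ loss calls and $\tilde O(\epsilon^{-1})$ norm calls, without a multiplier assumption. The output also passes a stronger stationarity test (Theorem 3.3).
- **Matching lower bounds.** The penalized problem always has a trivial stationary point, so we require an output that is essentially no worse than the start. Under this requirement, $\Omega(\epsilon^{-1/2})$ loss calls are necessary for an $\epsilon$-KKT point. The stronger test needs $\Omega(\epsilon^{-1})$ norm calls (Theorems 4.1 and 4.2).
- **Any fixed number of regularizers.** The exponent for loss calls is at most $\min\{(m-1)/2,\ 2-4/(m+1)\}$ (Theorem 3.5).

As in LDPM, the losses are smooth and $l$ is strongly convex. If $L$ is nonconvex, we need the penalty parameter to exceed a fixed constant. Our method uses function values as well as gradients.

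### 1.2 Related Work

**Hyperparameter and Bilevel Optimization.** Gao et al. (2022) select hyperparameters through lower-level value functions. Differences of value functions underlie the penalty methods of Shen & Chen (2023) and Kwon et al. (2023), and we use the same reduction. Lu & Mei (2024) and Shen et al. (2026) obtain $\tilde O(\epsilon^{-4})$ bounds for broader bilevel classes, with different KKT conditions. Ndiaye et al. (2019) study grid search with certified accuracy.

**Nonconvex Splitting.** Without a smooth last block, modified ADMMs reach $O(\epsilon^{-3})$ (Kong & Monteiro, 2021; Yuan, 2024). A proximal penalty method reaches $\tilde O(\epsilon^{-5/2})$ for convex constraints (Lin et al., 2022). Zhang & Luo (2020) obtain $O(\epsilon^{-2})$ for polyhedral constraints, and a recent preprint (arXiv:2612.33172) studies when fixed-parameter ADMM attains that rate. None of these bounds has exponent below two.

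**Stationary Points in Low Dimension.** Vavasis (1993) proved an $\Omega(\epsilon^{-1/2})$ lower bound on the square by hiding a descending channel. Bubeck & Mikulincer (2020) nearly matched it by trapping the gradient flow, and introduced the cut-and-flow method for higher dimensions. Hollender & Zampetakis (2023) closed the gap on the square with two parallel cuts. Our outer loops adapt these algorithms, which assume exact evaluations. In our setting each evaluation is itself a high-dimensional nonsmooth problem. The new ingredients are the accounting of its cost across scales, the recovery of primal-dual certificates, and lower bounds inside the hyperparameter model.

## 2 Penalization Framework

### 2.1 The Penalized Problem and Its Solutions

Let $R=(R_1,\dots,R_m)$, let $R_i^\circ$ be the dual norm of $R_i$, and write $z=(x,\lambda,\rho,r)$. Define

$$p(z)=l(x)+l^*\Big(-\sum_i\rho_i\Big)+\langle\lambda,r\rangle,$$

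$$K_i=\{z:\ R_i(x)\le r_i,\ \ R_j^\circ(\rho_j)\le\lambda_j\text{ for all }j\},\qquad K=\bigcap_iK_i .$$

Weak duality gives $p\ge0$ on $K$. For a penalty parameter $\beta>0$, we study

$$\min_{z\in K}\ f(z):=L(x)/\beta+p(z).\tag{3}$$

This is problem (10) of LDPM divided by $\beta$. Bounds for the undivided objective follow on replacing $\epsilon$ by $\epsilon/\max\{1,\beta\}$. We put $h=l+L/\beta$.

**Assumption 2.1.** The functions $l$ and $h$ are $\mu$-strongly convex with $M$-Lipschitz gradients, and $R_i\le C\|\cdot\|$. A number $\Lambda\ge1$ bounds every $R_i^\circ(\nabla l(0))$ and $R_i^\circ(\nabla h(0))$. The initial hyperparameter $\lambda^0$ lies in $\mathcal B=[0,\Lambda]^m$.

If $l$ is strongly convex and both losses are smooth, then $h$ is strongly convex whenever $L$ is convex. It is also strongly convex whenever $\beta$ exceeds the smoothness constant of $L$ divided by the convexity modulus of $l$. The numbers $C$ and $\Lambda$ always exist.

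An algorithm receives $\lambda^0$, these constants, and $\epsilon\in(0,1/2]$. Constants in $O(\cdot)$ depend only on $m,\mu,M,C,\Lambda$, with no further dependence on $n$. There are two oracles.

- A **loss call** returns the values and gradients of $L$, $l$ and $l^*$ at one point.
- A **norm call** returns $R_i(x)$, or $\operatorname{prox}_{sR_i}(x)$, or a projection onto the epigraph of $R_i$ or $R_i^\circ$, for one index $i$.

Our algorithms use neither $l^*$ nor the epigraph projections. The lower bounds allow both.

**Definition 2.2.** A point $z\in K$ is

1. *$\epsilon$-KKT* if there are witnesses $z_i\in K_i$ and $n_i\in N_{K_i}(z_i)$ with $\|z_i-z\|\le\epsilon$ and $\|\nabla f(z)+\sum_in_i\|\le\epsilon$;
2. *$\epsilon$-stationary* if $\|z-\operatorname{proj}_K(z-\nabla f(z))\|\le\epsilon$;
3. *$\epsilon$-admissible* if $f(z)\le f_0+\epsilon$, where $f_0=L(x_l(\lambda^0))/\beta$.

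For $m=2$, the first notion is the target of LDPM up to constants. Indeed, $(z_1,z_2,-n_2)$ is an $O(\epsilon)$-KKT triple of its split problem (17). Conversely, such a triple gives an $O(\epsilon)$-KKT point after $r_2$ is raised by $O(\epsilon)$. An $\epsilon$-stationary point is $O(\epsilon)$-KKT, with every $z_i$ equal to the projected point, because $K$ has nonempty interior and so $N_K=\sum_iN_{K_i}$.

The value $f_0$ is the objective at an exact primal-dual solution of (1) for $\lambda^0$. Some requirement on the objective is necessary. To see this, take $x=0$, $r=0$, $\lambda_i=\Lambda$, $\rho_1=-\nabla l(0)$ and $\rho_i=0$ for $i>1$. This null model is always exactly stationary.

Admissibility also has a direct meaning for (2). On $K$ we have $p(z)\ge\frac\mu2\|x-x_l(\lambda)\|^2$. If $L$ is $L_0$-Lipschitz, every $\epsilon$-admissible point therefore satisfies

$$L(x_l(\lambda))\le L(x_l(\lambda^0))+\beta\epsilon+\frac{L_0^2}{2\mu\beta}.$$

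### 2.2 Reduction to the Hyperparameters

For $g\in\{h,l\}$, let $V_g(\lambda)$ and $x_g(\lambda)$ be the minimum and the minimizer of $g(x)+\langle\lambda,R(x)\rangle$. Set

$$F=V_h-V_l,\qquad \ell=\max\{1,\,2mC^2/\mu\}.$$

**Lemma 2.3.** *On $\mathbb R_+^m$, the maps $x_g$ are bounded by $C\Lambda/\mu$ and are $(\sqrt m\,C/\mu)$-Lipschitz. The gradient $\nabla F=R(x_h)-R(x_l)$ is $\ell$-Lipschitz, and it vanishes whenever some $\lambda_i\ge\Lambda$. Moreover, $F(\lambda^0)\le f_0$.*

To return from $F$ to (3), we need individual subgradients of the norms.

**Definition 2.4.** A *$\delta$-certificate* for $g$ at $\lambda$ is a family $(y_i,b_i)_{i\le m}$ with

$$b_i\in\lambda_i\partial R_i(y_i),\qquad \|y_i-x_g(\lambda)\|\le\delta,\qquad \Big\|\nabla g(x_g(\lambda))+\sum_ib_i\Big\|\le\delta .$$

**Proposition 2.5.** *Suppose that $\bar\lambda,\hat\lambda\in\mathcal B$ satisfy*

$$\|\bar\lambda-\hat\lambda\|_\infty\le\epsilon,\qquad \operatorname{dist}\big(0,\nabla F(\hat\lambda)+N_{\mathcal B}(\hat\lambda)\big)\le\epsilon,\qquad F(\bar\lambda)\le F(\lambda^0)+\epsilon.\tag{4}$$

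*Obtain $\lambda$ from $\bar\lambda$ by setting all coordinates that are at most $\epsilon$ to zero. Let $(y_i,b_i)$ and $(\tilde y_i,\rho_i)$ be $\epsilon$-certificates at $\lambda$ for $h$ and $l$, respectively. Then $z=(y_1,\lambda,\rho,R(y_1))$ is $O(\epsilon)$-KKT with explicit witnesses, $O(\epsilon)$-stationary, and $O(\epsilon)$-admissible.*

The point $\hat\lambda$ need not be known. Appendix A contains the proofs.

## 3 Solving the Penalized Problem

### 3.1 Evaluating the Reduced Objective

We evaluate $V_g$ by inexact proximal gradient steps (Schmidt et al., 2011), and solve each step through its dual (Beck & Teboulle, 2014). As in gradient sliding (Lan, 2016), the inner iterations make no loss calls.

**Lemma 3.1.** *Let $g\in\{h,l\}$, $\lambda\in\mathcal B$ and $0<\delta\le D=O(1)$. Given a point within distance $D$ of $x_g(\lambda)$, one can compute a $\delta$-certificate and an estimate of $V_g(\lambda)$ with error at most $\delta^2$. The cost is $O(1+\log(D/\delta))$ loss calls and $O(1/\delta)$ norm calls.*

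On a grid of spacing $\delta$, the solution at a neighbouring point gives $D=O(\delta)$. Each further value of accuracy $\delta^2$ then costs $O(1)$ loss calls.

### 3.2 Two Regularization Terms

Algorithm 1 is an inexact form of the parallel trap of Hollender & Zampetakis (2023). We state it for general $m$. Let $d_j=\Lambda(2/3)^{\lfloor j/m\rfloor}$, and let $J=O(\log(1/\epsilon))$ be the first index with $d_J\le\epsilon$. For $0\le j<J$, put

$$\eta_j=\frac\epsilon2\Big(\frac1J+\frac{d_j^{1/4}}{\sum_{i<J}d_i^{1/4}}\Big),\qquad a_j=\frac{\eta_jd_j}{30},\qquad \delta_j=\sqrt{\frac{8a_j}{m(\ell+6)}}.\tag{5}$$

Let $\sigma_j=\sum_{i<j}\eta_i$, so that $\sigma_J=\epsilon$. The first summand of $\eta_j$ will control the norm calls, and the second will control the loss calls.

**Algorithm 1: Inexact trapping for problem (3)**

Start from $Q_0=\mathcal B$ and $\lambda^0$. For $j=0,\dots,J-1$:

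1. Choose a longest side of $Q_j$, which has length $d_j$. Take the two cross-sections that divide this side into thirds. Cover each by a product grid of spacing at most $\delta_j$, including the endpoints in each coordinate.
2. Compute estimates $\tilde F$ with error at most $a_j$ at $\lambda^j$ and on both grids. Traverse each grid through adjacent points, using warm starts.
3. Call a grid point $q$ *accepted* if $\tilde F(q)+\sigma_j\|q-\lambda^j\|\le\tilde F(\lambda^j)-2a_j$. Let $\lambda^{j+1}$ be an accepted point with the least estimate. If there is none, let $\lambda^{j+1}=\lambda^j$.
4. Obtain the closed box $Q_{j+1}$ by deleting the outer third of $Q_j$ that is farther from $\lambda^{j+1}$, breaking ties arbitrarily.

Return the point $z$ of Proposition 2.5 for $\bar\lambda=\lambda^J$.

**Lemma 3.2.** *The point $\bar\lambda=\lambda^J$ satisfies (4) for some $\hat\lambda$.*

For $m=2$, round $j$ visits $O(\sqrt{d_j/\eta_j})$ points, and each costs $O(1/\sqrt{\eta_jd_j})$ norm calls. The side length cancels in the product. Thus the late rounds, which need values of accuracy about $\epsilon^2$, cost no more than the early ones up to a logarithm.

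**Theorem 3.3.** *Let $m=2$ and let Assumption 2.1 hold. Run with tolerance a suitable constant multiple of $\epsilon$, Algorithm 1 returns a point that is $\epsilon$-KKT with explicit witnesses, $\epsilon$-stationary and $\epsilon$-admissible. It makes*

$$O(\epsilon^{-1/2})\ \text{ loss calls}\qquad\text{and}\qquad O\big(\epsilon^{-1}\log^2(1/\epsilon)\big)\ \text{ norm calls}.$$

**Corollary 3.4.** *Suppose also that $\operatorname{prox}_{sR_1+tR_2}=\operatorname{prox}_{tR_2}\circ\operatorname{prox}_{sR_1}$ for all $s,t\ge0$. Then $O(\epsilon^{-1/2})$ calls suffice in total.*

This identity holds for two weighted $\ell_1$ norms, and for the two-parameter sparse group lasso with disjoint groups (see Yu, 2013).

### 3.3 Other Numbers of Regularization Terms

**Theorem 3.5.** *Under Assumption 2.1, the three guarantees of Theorem 3.3 can be obtained at the following costs.*

| Regularizers | Loss calls | Norm calls |
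|---|---|---|
| $m=1$ | $O(\log^2(1/\epsilon))$ | $O(\log^2(1/\epsilon))$ |
| $m\ge3$, by Algorithm 1 | $O(\epsilon^{-(m-1)/2})$ | $O(\epsilon^{-m/2})$ |
| $m\ge3$, by Appendix B.4 | $\tilde O(\epsilon^{-2+4/(m+1)})$ | $\tilde O(\epsilon^{-3+4/(m+1)})$ |

The results of this section are proved in Appendix B.

## 4 Lower Bounds

Both results concern $m=2$ and any fixed $\beta>0$. The hard instances have a quadratic training loss and a Lipschitz validation loss. They satisfy Assumption 2.1 with $\mu=1/2$, $M=3/2$, $C=3$ and $\Lambda=100$. Below, $c_0>0$ is an absolute constant and $\epsilon$ is sufficiently small. The bounds require only $c_0$-admissibility, which is weaker than $\epsilon$-admissibility.

**Theorem 4.1.** *A deterministic algorithm that always returns a $c_0$-admissible $\epsilon$-KKT point needs $\Omega(\epsilon^{-1/2})$ loss calls in the worst case. This holds with unlimited norm calls, for two fixed weighted $\ell_1$ norms on $\mathbb R^2$.*

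**Theorem 4.2.** *A deterministic algorithm that always returns a $c_0$-admissible $\epsilon$-stationary point needs $\Omega(\epsilon^{-1})$ norm calls in the worst case. This holds with unlimited loss calls, for convex $L$ and $n=O(1/\epsilon)$.*

Algorithm 1 therefore attains both optimal exponents at once, and Corollary 3.4 is tight. The proofs are in Appendix C.

## 5 Conclusions

With two norm regularizers, the deterministic complexity of finding an admissible $\epsilon$-stationary point of the duality penalty is $\Theta(\epsilon^{-1/2})$ in loss calls and $\tilde\Theta(\epsilon^{-1})$ in norm calls. The first bound is also tight for the weaker KKT test. For that test alone, our results place the total number of calls between $\epsilon^{-1/2}$ and $\tilde O(\epsilon^{-1})$ for general norms. We have not determined the optimal exponents for $m\ge3$ or for randomized algorithms. The constants grow quickly with $m$, so the method is intended for few hyperparameters.

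## References

Anonymous. Lower-level duality based penalty methods for hyperparameter optimization. Manuscript under review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Oper. Res. Lett.*, 2014.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

H. Chen, H. Xu, R. Jiang, and A. M.-C. So. Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. *AISTATS*, 2024.

*Fixed-parameter ADMM for nonconvex nonsmooth optimization.* arXiv:2612.33172, 2026.

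L. Gao, J. Ye, H. Yin, S. Zeng, and J. Zhang. Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems. *ICML*, 2022.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

W. Kong and R. Monteiro. Global complexity bound of a proximal ADMM for linearly-constrained nonseparable nonconvex composite programming. arXiv:2110.12502, 2021.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753, 2023.

G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

Q. Lin, R. Ma, and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Comput. Optim. Appl.*, 2022.

Z. Lu and S. Mei. First-order penalty methods for bilevel optimization. *SIAM J. Optim.*, 2024.

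E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *CDC*, 2013.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

H. Shen and T. Chen. On penalty-based bilevel gradient descent method. *ICML*, 2023.

Y. Shen, Y. He, W. Wang, and Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.

S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Y. Yu. On decomposing the proximal map. *NeurIPS*, 2013.

G. Yuan. ADMM for nonconvex optimization under minimal continuity assumption. arXiv:2405.03233, 2024.

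J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. arXiv:2006.16440, 2020.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

Let $x=x_g(\lambda)$ and $x'=x_g(\lambda')$. Optimality and the homogeneity of the norms give

$$\langle\nabla g(x),x\rangle=-\langle\lambda,R(x)\rangle\le0.\tag{6}$$

By strong convexity, $\mu\|x\|\le\|\nabla g(0)\|\le C\Lambda$.

Adding the quadratic growth inequalities at $x$ and $x'$ yields

$$\mu\|x-x'\|^2\le\langle\lambda-\lambda',R(x')-R(x)\rangle\le\sqrt m\,C\|\lambda-\lambda'\|\,\|x-x'\|.$$

This is the Lipschitz bound for $x_g$. Next,

$$\langle\lambda'-\lambda,R(x')\rangle\le V_g(\lambda')-V_g(\lambda)\le\langle\lambda'-\lambda,R(x)\rangle .$$

Hence $\nabla V_g=R(x_g)$, and this gradient is $(mC^2/\mu)$-Lipschitz.

If $\lambda_i\ge\Lambda$, then $-\nabla g(0)\in\lambda_i\partial R_i(0)$, so $x_g(\lambda)=0$ for both choices of $g$. Finally, using $x_l(\lambda^0)$ as a candidate in the definition of $V_h(\lambda^0)$ gives $F(\lambda^0)\le f_0$. ∎

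### A.2 Proof of Proposition 2.5

If some $\hat\lambda_i=\Lambda$, then $\nabla F(\hat\lambda)=0$. Otherwise $N_{\mathcal B}(\hat\lambda)$ is the normal cone of the orthant. In both cases $\partial_iF(\hat\lambda)\ge-\epsilon$ for all $i$, and $|\partial_iF(\hat\lambda)|\le\epsilon$ when $\hat\lambda_i>0$.

The rounding ensures that $\|\lambda-\hat\lambda\|=O(\epsilon)$, and that $\lambda_i>0$ implies $\hat\lambda_i>0$. Write $x_g=x_g(\lambda)$. Put $s_i=0$ if $\lambda_i>0$, and $s_i=\max\{0,R_i(y_1)-R_i(\tilde y_i)\}$ otherwise. Lemma 2.3 then gives

$$R_i(y_1)-R_i(\tilde y_i)-s_i=O(\epsilon),\qquad s_i\ge0,\qquad s_i\lambda_i=0.\tag{7}$$

*KKT conditions.* Let $z_i=(y_i,\lambda,\rho,R(y_i))$. These points lie in $K$ and are within $O(\epsilon)$ of $z=z_1$.

Let $\nu_0$ have components $(\tilde y_i,-R_i(\tilde y_i)-s_i)$ in each block $(\rho_i,\lambda_i)$, and zeros elsewhere. Each such component lies in the polar of the cone $\{R_i^\circ(\rho_i)\le\lambda_i\}$ and is orthogonal to $(\rho_i,\lambda_i)$. It is therefore a normal vector at that point.

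For $i\ge1$, let $\nu_i$ have components $(b_i,-\lambda_i)$ in the block $(x,r_i)$, and zeros elsewhere. Then $n_1=\nu_0+\nu_1$ and $n_i=\nu_i$ for $i>1$ satisfy $n_i\in N_{K_i}(z_i)$. The components of $\nabla f(z)+\sum_in_i$ in $x$, $r_i$, $\rho_i$ and $\lambda_i$ are, respectively,

$$\nabla h(y_1)+\sum_jb_j,\qquad 0,\qquad \tilde y_i-\nabla l^*\Big(-\sum_j\rho_j\Big),\qquad R_i(y_1)-R_i(\tilde y_i)-s_i .$$

All are $O(\epsilon)$. This follows from the certificates, from (7), and from the fact that $\nabla l^*$ is the $(1/\mu)$-Lipschitz inverse of $\nabla l$.

*Stationarity.* Let $\hat z=(x_h,\lambda,\rho,R(x_h))$. By the optimality of $x_h$, the vector $(-\nabla h(x_h),-\lambda)$ is normal to $\{(x,r):R(x)\le r\}$ at $(x_h,R(x_h))$. Adding $\nu_0$ gives $\operatorname{dist}(0,\nabla f(\hat z)+N_K(\hat z))=O(\epsilon)$.

This distance bounds the projected-gradient residual at $\hat z$. The residual is $O(1)$-Lipschitz and $\|z-\hat z\|=O(\epsilon)$, so $z$ is $O(\epsilon)$-stationary.

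*Admissibility.* By (6), $l^*(\nabla l(x_l))=-V_l(\lambda)$. All points and gradients involved have norm $O(1)$. Therefore

$$f(z)=F(\lambda)+O(\epsilon)=F(\bar\lambda)+O(\epsilon)\le f_0+O(\epsilon).\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Write $\varphi=\sum_i\lambda_iR_i$ and $x^*=x_g(\lambda)$.

*One step.* Given $x$, one loss call determines $w=x-\nabla g(x)/M$. The point $x^+=\operatorname{prox}_{\varphi/M}(w)$ satisfies

$$\|x^+-x^*\|\le(1-\mu/M)\|x-x^*\|.\tag{8}$$

Since $\lambda_iR_i$ is the support function of $\{b_i:R_i^\circ(b_i)\le\lambda_i\}$, we have

$$e:=\min_y\Big\{\varphi(y)+\frac M2\|y-w\|^2\Big\}=\max_{R_i^\circ(b_i)\le\lambda_i}\Psi(b),\qquad \Psi(b)=\Big\langle\sum_ib_i,w\Big\rangle-\frac1{2M}\Big\|\sum_ib_i\Big\|^2.$$

The gradient of $\Psi$ is $(m/M)$-Lipschitz, and every feasible $b$ has norm at most $\sqrt m\,C\Lambda$. Projection onto the $i$th constraint is $I-\operatorname{prox}_{\lambda_iR_i}$, which is one norm call.

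After $k$ steps, FISTA has objective error at most twice the smoothness constant times the squared initial distance to a solution, divided by $(k+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). Starting from zero, it therefore finds a feasible $b$ with $e-\Psi(b)\le\tau^2$ in $O(1+1/\tau)$ norm calls.

Put $y=w-\sum_ib_i/M$. Completing the square gives

$$e-\Psi(b)=\sum_i\big[\lambda_iR_i(x^+)-\langle b_i,x^+\rangle\big]+\frac M2\|x^+-y\|^2.\tag{9}$$

Every term on the right is nonnegative. In particular, $\|y-x^+\|=O(\tau)$.

*Iteration.* Suppose that $\|x-x^*\|\le D'$, and take $\tau$ to be a small constant multiple of $D'$. By (8), $\|y-x^*\|\le(1-\mu/(2M))D'$. Repeat until the distance bound is at most $c\delta$, for a small constant $c$. This takes $O(1+\log(D/\delta))$ steps. Their norm costs form a geometric sum of size $O(1/\delta)$. Now perform one last step with $\tau=c\delta$.

*Value.* Consider the forward-backward envelope (Patrinos & Bemporad, 2013),

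$$g(x)-\frac{\|\nabla g(x)\|^2}{2M}+e=\min_u\Big\{g(x)+\langle\nabla g(x),u-x\rangle+\frac M2\|u-x\|^2+\varphi(u)\Big\}.$$

It is at least $V_g(\lambda)$ by smoothness. It is at most $V_g(\lambda)+\frac M2\|x-x^*\|^2$ by convexity. Replacing $e$ by $\Psi(b)$ thus estimates $V_g(\lambda)$ with error $O(\tau^2)$.

*Certificate.* Set $y_i=\operatorname{prox}_{\lambda_iR_i}(y+b_i)$ and $b_i'=y+b_i-y_i$. Then $b_i'\in\lambda_i\partial R_i(y_i)$. For $u_i=\operatorname{prox}_{\lambda_iR_i}(x^++b_i)$, the subgradient inequality and the feasibility of $b_i$ give

$$\lambda_iR_i(x^+)\ge\lambda_iR_i(u_i)+\langle x^++b_i-u_i,\,x^+-u_i\rangle\ge\langle b_i,x^+\rangle+\|x^+-u_i\|^2.$$

By (9), $\|x^+-u_i\|\le\tau$. Nonexpansiveness gives $\|y_i-u_i\|\le\|y-x^+\|$. Hence $y_i-x^*$ and $b_i'-b_i$ are $O(\tau)$. Finally,

$$\sum_ib_i=-\nabla g(x)+M(x-y)=-\nabla g(x^*)+O(\tau).$$

For small $c$, the family $(y_i,b_i')$ is a $\delta$-certificate and the value error is at most $\delta^2$. ∎

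### B.2 Proof of Lemma 3.2

For a box $Q\subseteq\mathcal B$, let $\Gamma(Q)$ be the union of its facets that are not contained in the boundary of $\mathcal B$. We prove by induction that

$$F(y)+\sigma_j\|y-\lambda^j\|>F(\lambda^j)\qquad\text{for all }y\in\Gamma(Q_j).\tag{10}$$

For $j=0$ the set $\Gamma(Q_0)$ is empty. In round $j$, the acceptance rule guarantees

$$F(\lambda^{j+1})+\sigma_j\|\lambda^{j+1}-\lambda^j\|\le F(\lambda^j).\tag{11}$$

By (11) and the triangle inequality, (10) with index $j+1$ holds on $\Gamma(Q_j)$. It remains to treat the new facet $S$. Its distance from $\lambda^{j+1}$ is at least $d_j/6$. Put $G(y)=F(y)+\sigma_j\|y-\lambda^{j+1}\|$.

Suppose that a grid point $q$ has $G(q)\le F(\lambda^{j+1})-4a_j$. By (11),

$$F(q)+\sigma_j\|q-\lambda^j\|\le F(\lambda^j)-4a_j,$$

so $q$ is accepted. But $\tilde F(q)\le F(\lambda^{j+1})-3a_j<\tilde F(\lambda^{j+1})$, which contradicts step 3. Hence $G>F(\lambda^{j+1})-4a_j$ on the grid.

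Since $\sigma_j\le\epsilon<d_j$, the gradient of $G$ is $(\ell+6)$-Lipschitz on $S$. Let $y$ minimize $G$ on $S$, and let $q$ be a nearest grid point in $S$. The two points agree in every coordinate in which $y$ is at an endpoint. In the remaining coordinates of $S$, the partial derivatives of $G$ vanish at $y$. Thus $\langle\nabla G(y),q-y\rangle=0$, and

$$G(q)\le G(y)+\frac{(\ell+6)m\delta_j^2}8=G(y)+a_j.\tag{12}$$

It follows that $G>F(\lambda^{j+1})-5a_j$ on $S$. Increasing the slope from $\sigma_j$ to $\sigma_{j+1}$ adds at least $\eta_jd_j/6=5a_j$ there. This proves (10).

Now let $\hat\lambda$ minimize $F+\epsilon\|\cdot-\lambda^J\|$ over $Q_J$. By (10), $\hat\lambda\notin\Gamma(Q_J)$, so $Q_J$ and $\mathcal B$ coincide near $\hat\lambda$. The optimality condition at $\hat\lambda$ gives the second part of (4). The first part follows from $d_J\le\epsilon$, and the third from (11). ∎

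### B.3 Proofs of Theorem 3.3 and Corollary 3.4

Lemma 3.2 and Proposition 2.5 give correctness. We count calls for general $m$.

Since $\eta_j\le\epsilon<d_j$, round $j$ has $O((d_j/\eta_j)^{(m-1)/2})$ points. At each we apply Lemma 3.1 to $h$ and $l$ with $\delta=\sqrt{a_j/2}=\Theta(\delta_j)$.

Three points per round are started from $x=0$, at a cost of $O(\log(1/\epsilon))$ loss calls each. At every other point, Lemma 2.3 provides a warm start with $D=O(\delta_j)$, so the cost is $O(1)$ loss calls. For $m\ge2$, the bound $\eta_j=\Omega(\epsilon d_j^{1/4})$ shows that the number of loss calls is

$$O\Big(\log^2(1/\epsilon)+\sum_{j<J}\big(d_j^{3/4}/\epsilon\big)^{(m-1)/2}\Big)=O(\epsilon^{-(m-1)/2}).\tag{13}$$

Every point costs $O((\eta_jd_j)^{-1/2})$ norm calls. Their total is

$$O\Big(\sum_{j<J}d_j^{(m-2)/2}\,\eta_j^{-m/2}\Big).\tag{14}$$

For $m=2$, the bound $\eta_j\ge\epsilon/(2J)$ makes (14) $O(J^2/\epsilon)$. The final certificates add $O(\log(1/\epsilon))$ loss calls and $O(1/\epsilon)$ norm calls. This proves the theorem.

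For the corollary, in each step of Appendix B.1 compute $x'=\operatorname{prox}_{\lambda_1R_1/M}(w)$ and $x^+=\operatorname{prox}_{\lambda_2R_2/M}(x')$. The vectors $b_1=M(w-x')$ and $b_2=M(x'-x^+)$ are feasible and have the optimal sum $M(w-x^+)$. They therefore maximize $\Psi$. Each step now costs $O(1)$ norm calls. ∎

### B.4 Proof of Theorem 3.5

For $m=1$, each round has three points, and one norm call maximizes $\Psi$. This gives the first row of the table. For $m\ge3$, the summands of (14) are $O(\epsilon^{-m/2}d_j^{(3m-8)/8})$ and decay geometrically. Together with (13), this gives the second row.

For the third row we adapt the cut-and-flow method of Bubeck & Mikulincer (2020). Put $a=\epsilon^{4/(m+1)}\ge\epsilon^2$.

A *run* from $q_0$ in a box $Q$ takes at most $\lceil2\ell a/\epsilon^2\rceil$ steps $q_{k+1}=\operatorname{proj}_Q(q_k-g_k/\ell)$, where $\|g_k-\nabla F(q_k)\|\le\epsilon$. It *stops* at $q_{k+1}$ if $D_k:=\ell\|q_{k+1}-q_k\|<4\epsilon$. Smoothness gives

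$$F(q_{k+1})\le F(q_k)-\frac{D_k^2-2\epsilon D_k}{2\ell}.$$

A run that never stops therefore lowers $F$ by at least $8a$. A run that stops at $q$ has $F(q)\le F(q_0)+\epsilon^2$. By the optimality condition of the projection, it also has $\operatorname{dist}(0,\nabla F(q)+N_Q(q))\le9\epsilon$.

Begin with a run from $\lambda^0$ in $Q=\mathcal B$. If it stops, its last point satisfies (4) with tolerance $9\epsilon$ and $\bar\lambda=\hat\lambda$. Otherwise call its last point $\pi$. We maintain

$$\pi\in Q,\qquad F(\pi)\le F(\lambda^0)-8a,\qquad F\ge F(\pi)+4a\ \text{ on }\Gamma(Q).$$

In each round, let $S$ be the cross-section that bisects a longest side of $Q$. Estimate $F$ with error at most $a$ at $\pi$ and on a grid of $S$ with spacing at most $\sqrt{8a/(m\ell)}$. Let $q_0$ have the least estimate. The argument for (12) gives

$$F(q_0)\le\min\Big\{F(\pi)+2a,\ \min_SF+3a\Big\}.$$

Perform a run from $q_0$. If it stops, its last point has value at most $F(\pi)+3a$, so it lies outside $\Gamma(Q)$. It then satisfies (4) with tolerance $9\epsilon$, and we apply Proposition 2.5. Otherwise its last point has value at most $\min\{F(\pi)-6a,\ \min_SF-5a\}$. Make this point the new $\pi$ and keep the half of $Q$ that contains it. The invariant is preserved.

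A run must stop once $\operatorname{diam}Q<4\epsilon/\ell$, so there are $O(\log(1/\epsilon))$ rounds. Each needs

$$O\big(a^{-(m-1)/2}+a\epsilon^{-2}\big)=O\big(\epsilon^{-2+4/(m+1)}\big)$$

estimates of values or gradients. By Lemmas 2.3 and 3.1, each estimate costs $O(\log(1/\epsilon))$ loss calls and $O(1/\epsilon)$ norm calls. ∎

## C Proofs for Section 4

All constants in this appendix are absolute. Both proofs use the following planar data:

$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad P_1(\xi)=2|\xi_1|+|\xi_2|,\qquad P_2(\xi)=|\xi_1|+2|\xi_2|,$$

$$\xi^0=\lambda^0=(10,10),\qquad \bar\xi=\xi^0+A\lambda^0=(40,40).$$

Write $A_i$ for the $i$th column of $A$. The minimizer of $\frac12\|\xi-\bar\xi\|^2+\sum_i\lambda_i^0P_i(\xi)$ is $\xi^0$.

Let $H(v)=v^2/2$ for $|v|\le1$, and $H(v)=|v|-1/2$ otherwise. Define

$$W(s,t)=H\big(\operatorname{dist}((s,t),[0,1]\times[-2,2])\big),\qquad U=[-1,2]\times[-3,3].$$

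The function $W$ is convex and 1-Lipschitz, with a 1-Lipschitz gradient. It exceeds $1/2$ outside $U$. Since $\|A^{-1}\|=1$ and $\sqrt{13}+1<5$, for small $\epsilon$ we have

$$\xi\in\xi^0+U,\quad \|\xi-\bar\xi+A\alpha\|\le1+O(\epsilon)\quad\Longrightarrow\quad\alpha\in[5,15]^2.\tag{15}$$

### C.1 Proof of Theorem 4.1

**Step 1: a hidden channel.** The idea of this step is due to Vavasis (1993). Let $N$ be large and put $\omega=1/N$. A *path* is an integer sequence $k_0=0,k_1,\dots,k_N$ with increments $\pm1$. Define

$$\gamma((j+v)\omega)=\omega\big[k_j+(k_{j+1}-k_j)(3v^2-2v^3)\big],\qquad 0\le v\le1,\quad 0\le j<N,$$

and extend $\gamma$ by constants outside $[0,1]$. Then $|\gamma|\le1$, $|\gamma'|\le3/2$, and $\gamma'$ is $(6/\omega)$-Lipschitz.

Let $\psi(v)=\max\{0,1-v^2\}^2$ and $B(t)=\frac\omega{16}H(4t/\omega)$. Note that $B'(t)$ is $t/\omega$ clipped to $[-1/4,1/4]$. Fix a smooth compactly supported function $E$ with $E(s)=2s+3$ on $[-1,2]$. Put

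$$\Phi(s,t)=W(s,t)+\omega^2\Big[s+B(t)-E(s)\,\psi\Big(\frac{t-\gamma(s)}\omega\Big)\Big].$$

Both $\Phi$ and $\nabla\Phi$ are Lipschitz, uniformly in $N$ and in the path. Fix $\kappa\in(0,1/2]$ such that $\kappa\Phi$ is 1-Lipschitz with a $(1/2)$-Lipschitz gradient, and set $c_0=\kappa/4$. For large $N$, the linear growth of $W$ gives $\Phi>1/4$ outside $U$.

We claim that

$$(s,t)\in U,\quad\|\nabla\Phi(s,t)\|\le\omega^2/20\quad\Longrightarrow\quad|t-\omega k_N|<\omega.\tag{16}$$

With $v=(t-\gamma(s))/\omega$, the partial derivatives on $U$ are

$$\Phi_t=W_t+\omega^2B'-\omega E\psi'(v),\qquad \Phi_s=W_s+\omega^2(1-2\psi(v))+\omega E\psi'(v)\gamma'.$$

- *Case $s\le0$.* Here $\gamma=\gamma'=0$, and each term of $\Phi_t$ is zero or has the sign of $t$. Thus $|B'|\le1/20$, so $|v|\le1/20$ and $\psi(v)>3/4$. Since $W_s\le0$, we get $\Phi_s<-\omega^2/2$, a contradiction.
- *Case $0<s\le1$.* Here $W_s=0$. If $|v|\ge1$, then $\Phi_s=\omega^2$, a contradiction. Otherwise $W_t=0$ and $\Phi_s+\gamma'\Phi_t=\omega^2(1-2\psi(v)+\gamma'B')$. The left side has modulus at most $\omega^2/8$, and $|\gamma'B'|\le3/8$. Hence $\psi(v)\in[1/4,3/4]$, which implies $|\psi'(v)|\ge1/2$. Then $|\Phi_t|\ge\omega/2-\omega^2/4$, again a contradiction.
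- *Case $s>1$.* Here $\gamma'=0$ and $W_s\ge0$. The bound on $\Phi_s$ forces $\psi(v)>0$, which is the conclusion of (16).

**Step 2: the embedding.** Take

$$R_i=P_i,\qquad l(x)=\tfrac12\|x-\bar\xi\|^2,\qquad L(x)=\beta\kappa\,\Phi(x-\xi^0).$$

Assumption 2.1 holds with the stated constants, and $f_0=-3\kappa\omega^2<0$. Let $z$ be $c_0$-admissible and $\epsilon$-KKT. Since $p(z)\ge0$, we have $\Phi(x-\xi^0)\le1/4$, so $x\in\xi^0+U$. Put $g=\kappa\nabla\Phi(x-\xi^0)$. We show that $g=O(\epsilon)$.

The $x$-components of both witnesses lie in the open positive orthant. The $(x,r_i)$-component of $n_i$ is therefore $\alpha_i(A_i,-1)$ with $\alpha_i\ge0$. The residuals in $r$ and $x$ give

$$\alpha=\lambda+O(\epsilon),\qquad \bar\xi-A\lambda=x+g+O(\epsilon).\tag{17}$$

By (15), $\alpha$ and $\lambda$ lie in $[5,15]^2$. The constraint $R_i(x)\le r_i$ is thus active at $z_i$, and $r=Ax+O(\epsilon)$.

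Let $\tilde x=\nabla l^*(-\rho_1-\rho_2)=\bar\xi-\rho_1-\rho_2$. Feasibility gives $\rho_j\le\lambda_jA_j$ coordinatewise. By (17), $\tilde x\ge(5,5)$.

Write $(u_{ij},-\tau_{ij})$ for the $(\rho_j,\lambda_j)$-component of $n_i$. Normality to a cone means that $R_j(u_{ij})\le\tau_{ij}$ and that this component is orthogonal to the corresponding block of $z_i$. The residuals in $\rho_j$ and $\lambda_j$ give

$$u_{1j}+u_{2j}=\tilde x+O(\epsilon),\qquad\tau_{1j}+\tau_{2j}=r_j+O(\epsilon).$$

In particular, all $\tau_{ij}$ and $u_{ij}$ are bounded. Summing the normality relations over $i$ yields

$$R_j(\tilde x)\le r_j+O(\epsilon),\qquad\langle\rho_j,\tilde x\rangle=\lambda_jr_j+O(\epsilon).$$

On the other hand, $\langle\rho_j,\tilde x\rangle\le\lambda_jR_j(\tilde x)=\lambda_j\langle A_j,\tilde x\rangle$. It follows that

$$A\tilde x=r+O(\epsilon),\qquad\langle\lambda_jA_j-\rho_j,\tilde x\rangle=O(\epsilon).$$

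The first relation gives $\tilde x=x+O(\epsilon)$. In the second, $\lambda_jA_j-\rho_j\ge0$ and $\tilde x\ge(5,5)$, so $\rho_j=\lambda_jA_j+O(\epsilon)$. By (17), $\tilde x=x+g+O(\epsilon)$. Hence $g=O(\epsilon)$.

Choose $N=\lfloor c\,\epsilon^{-1/2}\rfloor$ with $c$ small enough for (16) to apply. The possible values of $k_N$ differ by at least two. A correct output therefore determines $k_N$.

**Step 3: the adversary.** We simulate each loss call by questions of the form "is $k_j=k$?". Let the call be at $\xi^0+(s,t)$. If $s\le0$, its answer does not depend on the path. Otherwise put $j=\min\{\lfloor s/\omega\rfloor,N-1\}$. Ask about all vertices $(j,k)$ with $|k-t/\omega|\le2$ and all vertices $(j+1,k)$ with $|k-t/\omega|\le3$.

If $|k_j-t/\omega|>2$, the channel term and its gradient vanish at $(s,t)$. Otherwise the answers reveal both $k_j$ and $k_{j+1}$. In either case, at most twelve questions determine the answer to the call.

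The adversary keeps a set $Z$ of denied vertices. It denies a queried vertex whenever some path avoids both that vertex and $Z$. Otherwise every path avoiding $Z$ contains the vertex, and the adversary confirms it. The paths consistent with all answers are exactly those that avoid $Z$, and at least one exists.

When a correct algorithm stops, all these paths have the same endpoint. Fix one of them. By symmetry, assume that it has at least $N/2$ downward steps. For each such step, follow the path to the start of that step, and then move only upward. The new path has a different endpoint, so its upward ray meets $Z$. These rays lie on distinct diagonals. Hence $|Z|\ge N/2$, and the algorithm made at least $N/24$ loss calls. ∎

### C.2 Proof of Theorem 4.2

We divide the edges of a chain between the two norms. Arjevani & Shamir (2015) and Woodworth & Srebro (2016) use this device for sums of convex functions.

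**Step 1: the instance.** Let $T$ be even, and let $e_0,\dots,e_T$ be orthonormal in $\mathbb R^{2T}$. Let $\Pi_1$ be the orthogonal projector onto the span of the vectors $e_j-e_{j+1}$ with $1\le j<T$ and $j$ odd. Define $\Pi_2$ in the same way with $j$ even. For $x=(\xi,y)\in\mathbb R^2\times\mathbb R^{2T}$, set

$$R_i(x)=P_i(\xi)+\|y\|+\|\Pi_iy\|,\qquad L(x)=\beta\kappa\,W(\xi-\xi^0),$$

$$l(x)=\tfrac12\|\xi-\bar\xi\|^2+\tfrac12\|y-\bar y\|^2,\qquad\bar y=60e_0+T^{-1/2}e_1 .$$

Then $\|x\|\le R_i(x)\le3\|x\|$. Assumption 2.1 holds with the stated constants, and $f_0=0$.

**Step 2: the location of a correct output.** Let $z$ be $c_0$-admissible and $\epsilon$-stationary. As before, $\xi\in\xi^0+U$. Put $z^+=\operatorname{proj}_K(z-\nabla f(z))$. The vector $z-\nabla f(z)-z^+$ is normal to $K$ at $z^+$. Its $(x,r)$-component has the form $(b,-\alpha)$, where

$$\alpha\ge0,\qquad b\in\partial(\alpha_1R_1+\alpha_2R_2)(x^+),\qquad\nabla h(x^+)+b=O(\epsilon).$$

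The $\xi$-part of the last relation and (15) give $\alpha\in[5,15]^2$. By strong convexity, its $y$-part shows that $y^+$, and hence $y$, is within $O(\epsilon)$ of

$$y^*=\arg\min_u\Big\{\tfrac12\|u-\bar y\|^2+(\alpha_1+\alpha_2)\|u\|+\alpha_1\|\Pi_1u\|+\alpha_2\|\Pi_2u\|\Big\}.$$

Let $\hat y=60e_0+T^{-3/2}\sum_{j=1}^Te_j$. Then $\Pi_1\hat y=\Pi_2\hat y=0$, and

$$\bar y-\hat y=T^{-1/2}\sum_{j=1}^{T-1}(1-j/T)(e_j-e_{j+1}).$$

The odd and even parts of this sum lie in the ranges of $\Pi_1$ and $\Pi_2$. Each has norm at most $\sqrt2<\alpha_i$. They are therefore subgradients of $\alpha_1\|\Pi_1\cdot\|$ and $\alpha_2\|\Pi_2\cdot\|$ at every multiple of $\hat y$. The optimality condition now gives

$$y^*=\theta\hat y,\qquad\theta=1-\frac{\alpha_1+\alpha_2}{\|\hat y\|}\ge\frac12 .$$

The projection of $y^*$ onto $\operatorname{span}\{e_j:j>T/2\}$ thus has norm at least $1/(2\sqrt2\,T)$.

**Step 3: the adversary.** Fix $e_0$ and $e_1$ in advance, which determines both losses. Let $q_k$ be the $y$-component of the $k$th norm query. After seeing it, choose a unit vector $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to $q_1,\dots,q_k$. All later vectors will also be orthogonal to $q_k$. Hence $\Pi_iq_k$ is determined by $e_1,\dots,e_{k+1}$.

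The norm $R_i$ depends on $y$ only through $\|\Pi_iy\|$ and $\|y-\Pi_iy\|$. The same is true of its dual norm. Proximal maps and epigraph projections rescale these two components, by factors that depend only on their lengths and on the other entries of the query. The answer to every norm call is therefore consistent with all later choices.

Suppose that the algorithm stops after fewer than $T/2$ norm calls. Choose the remaining vectors orthogonal to all queries and to the output $y$. The dimension $2T$ leaves enough room. Then $y\perp e_j$ for all $j>T/2$, and Step 2 gives $1/(2\sqrt2\,T)=O(\epsilon)$. This is false for $T=2\lfloor c/\epsilon\rfloor$ with $c$ sufficiently small. Hence $\Omega(1/\epsilon)$ norm calls are necessary. ∎
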